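# Phantom Bistability in a Networked SIS Epidemic–Opinion Model with Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the bistability theorem of Samadi, Caiza, Gracy and Paré for a susceptible–infected–susceptible (SIS) epidemic–opinion model extends beyond the synchronous set. We construct unweighted simplicial complexes and rates that meet every hypothesis of that theorem, yet the infection dies out exponentially from almost every initial state. The construction uses an explicit family of rates near the onset of synchronous bistability. It works on any reciprocal homogeneous network with a well-connected opinion graph, provided the opinion feedback gain lies, up to constant factors, between the spectral gap and the Cheeger constant of the contact network. In general, neither end of this window can be moved by more than a constant factor. For the same rates on weakly coupled vertex-transitive networks with small gain, we obtain a criterion that is necessary and sufficient apart from two boundary cases. The examples include a cycle of five communities.

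## I. Introduction

Group contagion changes the qualitative behavior of networked SIS models. When infection passes through triangles as well as edges, a stable endemic state can coexist with a stable healthy state [1], [2]. Another line of work lets the rates of each community depend on its opinion of the disease, with opinions exchanged cooperatively or antagonistically [3]. Samadi, Caiza, Gracy and Paré [4] joined the two mechanisms in the higher-order-interaction susceptible–infected–opinion–susceptible (HOI-SIOS) model. For homogeneous networks they proved bistability relative to the synchronous set, where all communities share one state. That set is two-dimensional in a state space of dimension $2n$, and they left stability away from it open.

A synchronous equilibrium may have a transverse, or Turing, instability. This alone does not decide whether the disease survives, since the infection may oscillate or settle into an uneven pattern. In spatial models, collapse after a Turing instability has been observed numerically [5], [6] and studied through formal modulation equations near a fold [7]. For higher-order contagion, simulations and mean-field analysis show that adaptive behavior can shrink or remove the bistable region [8]. These works do not prove extinction from almost every initial state. We prove it for HOI-SIOS systems whose synchronous dynamics are bistable, and call the phenomenon *phantom bistability*.

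The mechanism has two stages. When concern is shared, a community whose prevalence falls stays as cautious as its neighbors, so its prevalence falls further. The resulting disease-free region then spreads across the network. The spectral gap controls the first stage and the Cheeger constant controls the second. All results concern reciprocal homogeneous networks (Assumption 1) or small perturbations of them. Our contributions are:

(i) For the rates of Section II-C near the onset of synchronous bistability, and a well-connected opinion graph, we prove phantom bistability whenever the gain lies between constant multiples of the spectral gap and the Cheeger constant. Eradication from almost every state persists under small heterogeneous perturbations.

(ii) For the same rates on weakly coupled vertex-transitive networks with small gain, we characterize phantom bistability apart from two boundary cases.

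(iii) We locate the limits of [4, Theorem 2]. Replacing the constant $1$ in its trace condition by any positive number still allows phantom bistability, as do endemic levels arbitrarily close to $0.5$ from below. The constant $0$ (at an endemic level other than $0.5$), or an endemic level above $0.5$, gives bistability in the full state space.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of $S\subseteq[n]$. Products, functions and inequalities of vectors are componentwise. We set $\langle v\rangle=n^{-1}\sum_i v_i$ and $\operatorname{Var}v=\langle v^2\rangle-\langle v\rangle^2$. The norm $\|\cdot\|$ is Euclidean, $\prec$ and $\preceq$ order symmetric matrices, $\lambda_2$ is the second smallest eigenvalue, and $\dim_H$ is Hausdorff dimension. Differential inequalities hold almost everywhere.

## II. Model Formulation

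### A. Coupled HOI-SIOS Dynamics

Each of $n\ge2$ communities has an infected fraction $x_i\in[0,1]$ and an opinion $o_i\in[-0.5,0.5]$. Put $\eta=o+0.5\,\mathbf 1$ and $z=(x,\eta)$. The model of [4] is

$$\dot x_i=-d_i(\eta_i)x_i+(1-x_i)\Big(\tilde\beta_{i1}(\eta_i)\sum_j a_{ij}x_j+\tilde\beta_{i2}(\eta_i)\sum_{j,k}b_{ijk}x_jx_k\Big),\tag{1a}$$

$$\dot o_i=x_i-0.5-(1+L_{ii})o_i+\sigma_i\sum_{j\ne i}\bar a_{ij}|o_j|.\tag{1b}$$

Here $\sigma_i=1$ if $o_i\ge0$ and $\sigma_i=-1$ otherwise. The matrix $L$ is the Laplacian of the unsigned opinion matrix $\bar A_u=[\bar a_{ij}]$, and

$$d_i(\eta_i)=\gamma^{\min}+(\gamma_i-\gamma^{\min})\eta_i,\qquad \tilde\beta_{il}(\eta_i)=\beta_{il}-(\beta_{il}-\beta_l^{\min})\eta_i .$$

Parameters are *admissible* if $\gamma_i\ge\gamma^{\min}>0$, $\beta_{il}\ge\beta_l^{\min}\ge0$, all weights are nonnegative, and $\bar A_u$ is symmetric. The cube $[0,1]^{2n}$ is then positively invariant [4, Lemma 1].

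**Remark 1 (Solution convention).** As in [4], a solution is an absolutely continuous function satisfying (1) almost everywhere, and uniqueness is not assumed. The proofs use only $|\sigma_i|\le1$ and $\sigma_io_i=|o_i|$. They therefore also cover Filippov solutions, which exist from every initial state.

While all opinions have the same sign, (1b) reads

$$\dot\eta=x-(I+L)\eta.\tag{2}$$

The matrix $\exp(-(I+L)t)$ is nonnegative with row sums $\exp(-t)$. Hence (2) has an *averaging property*: each $\eta_i(t)$ is a weighted average of the entries of $\eta(t_1)$ and of $x$ on $[t_1,t]$, with total weight $\exp(t_1-t)$ on the former. The matrix $G=(I+L)^{-1}$ is symmetric, positive definite and stochastic.

### B. Synchronous and Phantom Bistability

**Assumption 1 (Reciprocal homogeneous network).** The rates $d,\tilde\beta_1,\tilde\beta_2$ do not depend on $i$. Moreover, $A=[a_{ij}]=aP$ and $b_{ijk}=b\,\tau_{ijk}$ with $a,b>0$, where:

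(i) $P$ is symmetric and stochastic;

(ii) $\tau_{ijk}$ is invariant under permutations of its indices, and $\sum_{j,k}\tau_{ijk}=1$.

This covers every unweighted simplicial complex whose vertices all lie in the same positive number of edges and the same positive number of triangles. Define

$$Q_i(x)=\sum_{j,k}\tau_{ijk}x_jx_k,\qquad T_{ij}=\sum_k\tau_{ijk},\qquad W=\tfrac12(P+T).$$

The *spectral gap* and *Cheeger constant* of the contact network are

$$\nu=\lambda_2(I-W),\qquad h=\min_{0<|S|\le n/2}\frac1{|S|}\sum_{i\in S,\,j\notin S}W_{ij}\le1 .$$

On the synchronous set $x=\xi\mathbf 1$, $\eta=\upsilon\mathbf 1$, the dynamics are $\dot\xi=\xi\psi(\xi,\upsilon)$ and $\dot\upsilon=\xi-\upsilon$, where

$$\psi(\xi,\upsilon)=-d(\upsilon)+(1-\xi)\big(a\tilde\beta_1(\upsilon)+b\tilde\beta_2(\upsilon)\xi\big).$$

Let $g(\xi)=\psi(\xi,\xi)$.

**Definition 1 (Synchronous bistability).** The system is *synchronously bistable* if $g(0)<0$, the function $g$ has exactly two roots $s_-<s_+$ in $(0,1)$, both simple, and the trace condition $p:=s_+\partial_\xi\psi(s_+,s_+)<1$ holds.

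These are the hypotheses of [4, Theorem 2]. That theorem concludes that $z=0$ and $E_+=(s_+\mathbf 1,s_+\mathbf 1)$ are locally exponentially stable relative to the synchronous set. We also put $q=-s_+\partial_\upsilon\psi(s_+,s_+)\ge0$, and note that $p-q=s_+g'(s_+)<0$.

**Definition 2 (Phantom bistability).** A solution *survives* if $x(t)$ does not converge to $0$ exponentially. The *survival set* $\Sigma\subseteq[0,1]^{2n}$ consists of the initial states from which some solution survives. A synchronously bistable system has *phantom bistability* if $\Sigma$ has Lebesgue measure zero.

### C. Rates with Weak Opinion Feedback

Fix any $s\in(0,0.5)$ and $\beta>0$. Let $\rho_0=\min\{s/2,\,0.5-s\}$ and $\kappa_0=\min\{1,\beta\rho_0^2/4\}$. For a gain $\kappa\in(0,\kappa_0]$ and $\theta\in(0,1]$, set

$$\alpha=\beta(1-2s)-\kappa,\qquad \varepsilon=\frac{(1-\theta)\kappa}{2\beta},$$

and choose the admissible rates

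$$a\tilde\beta_1\equiv\alpha,\qquad b\tilde\beta_2\equiv\beta,\qquad d(\upsilon)=\alpha+\beta(s^2-\varepsilon^2)+\kappa\upsilon.\tag{3}$$

Then $\beta(0.5-s)\le\alpha\le\beta$ and $g(\xi)=\beta(\varepsilon^2-(\xi-s)^2)$. For $\theta<1$ the system is synchronously bistable, with

$$s_\pm=s\pm\varepsilon\in(0,0.5),\qquad q=\kappa s_+,\qquad p=\theta q.$$

At $\theta=1$ the two endemic equilibria merge in a fold. Equation (1a) becomes

$$\dot x=-\beta x(x-s)^2+\kappa x(x-\eta)+(1-x)\Delta(x)+r,\tag{4}$$

where $\Delta(x)=\alpha(Px-x)+\beta(Q(x)-x^2)$ and $r=\beta\varepsilon^2x$.

More generally, we consider admissible systems of the form (4) with

$$\|r(x,\eta)\|_\infty\le\delta\|x\|_\infty,\qquad \delta\le\kappa.\tag{5}$$

The rates (3) satisfy (5). So does every admissible system, homogeneous or not, whose parameters are close enough to those at $\theta=1$. Indeed, $r$ is then a polynomial with small coefficients that vanishes at $x=0$.

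## III. Stability of the Synchronous Endemic Equilibrium

### A. Local Stability

Under Assumption 1, if $s_+\ne0.5$, the Jacobian at $E_+$ is

$$J=\begin{bmatrix}pI-K&-qI\\ I&-(I+L)\end{bmatrix},\tag{6}$$

where $K=(1-s_+)\big[a\tilde\beta_1(s_+)(I-P)+2b\tilde\beta_2(s_+)s_+(I-T)\big]\succeq0$. The following reduction to a symmetric matrix is familiar from skew-gradient systems [9].

**Lemma 1 (Symmetric test).** Let $J$ have the form (6) with $K\succeq0$ and $q\ge0$, and put $H=pI-K-qG$.

(i) If $p<1$ and $H\prec0$, then $J$ is Hurwitz.

(ii) $J$ has at least as many positive eigenvalues as $H$, counted with multiplicity.

*Proof.* For $\operatorname{Re}\lambda\ge0$, the kernel of $J-\lambda I$ is isomorphic to that of

$$H(\lambda)=(p-\lambda)I-K-q\big((1+\lambda)I+L\big)^{-1}.$$

(i) Suppose $H(\lambda)u=0$ with $\|u\|=1$. Let $m_j\ge1$ be the eigenvalues of $I+L$, and let $w_j$ be the squared moduli of the coordinates of $u$ in an orthonormal eigenbasis. Then

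$$p=\lambda+u^*Ku+q\sum_j\frac{w_j}{\lambda+m_j}.$$

If $\lambda$ is not real, imaginary parts give $q\sum_jw_j/|\lambda+m_j|^2=1$, and real parts then give $p\ge1$. If $\lambda\ge0$ is real, then $\lambda+m_j\le(1+\lambda)m_j$, so

$$p\ge\lambda+\frac{u^*(K+qG)u}{1+\lambda}>\lambda+\frac p{1+\lambda}\ge p.$$

Both cases are impossible.

(ii) For real $\lambda\ge0$, the matrix $H(\lambda)$ is symmetric, and it is negative definite for large $\lambda$. Each ordered eigenvalue that is positive at $\lambda=0$ therefore vanishes at some $\lambda>0$. If several vanish at the same $\lambda$, the kernel has at least that dimension. ∎

**Proposition 1 (Bistability in the full state space).** Let Assumption 1 hold, and let the system be synchronously bistable with $s_+\ne0.5$. If $H\prec0$, then $z=0$ and $E_+$ are locally exponentially stable in $[0,1]^{2n}$. This holds if $p\le0$, if $s_+>0.5$, or if $p<\lambda_2(K)$.

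*Proof.* Stability of $z=0$ is [4, Proposition 1], whose hypothesis here is $g(0)<0$. Stability of $E_+$ follows from Lemma 1(i).

We have $H\mathbf 1=(p-q)\mathbf 1$ with $p<q$. On $\mathbf 1^\perp$, the matrix $H$ is negative definite if $p<\lambda_2(K)$, which includes $p<0$. It is also negative definite if $p=0$, since then $q>0$. Finally, $\partial_\xi\psi=-a\tilde\beta_1+b\tilde\beta_2(1-2\xi)$, so $s_+>0.5$ implies $p\le0$. ∎

### B. Solutions That Remain in an Unstable Region

The next lemma combines the usual cone argument of stable manifold theory with a one-sided estimate. That estimate prevents opinion switching from steering a set of positive measure into a null set.

**Lemma 2 (Dimension bound).** Let $\Omega\subseteq[0,1]^{2n}$, let $\lambda>0$, and let $\Theta$ be a nondegenerate quadratic form on $\mathbb R^{2n}$ with $n_+$ positive eigenvalues. Suppose that any two solutions staying in $\Omega$ satisfy

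$$\tfrac{d}{dt}\Theta(z-\tilde z)\ge\lambda\,\Theta(z-\tilde z).$$

Then the initial states of solutions that eventually stay in $\Omega$ form a set of Hausdorff dimension at most $2n-n_+$.

*Proof.* Let $\Omega_\infty$ be the set of initial states of solutions that never leave $\Omega$. Since solutions are bounded, $\Theta(z-\tilde z)\le0$ for all $z,\tilde z\in\Omega_\infty$. In coordinates where $\Theta=\|z_+\|^2-\|z_-\|^2$, this makes $\Omega_\infty$ a Lipschitz graph over a subset of $\mathbb R^{2n-n_+}$.

Now take any two solutions, and write $f_i(o)=\sum_{j\ne i}\bar a_{ij}|o_j|\ge0$. Since $(o_i-\tilde o_i)(\sigma_i-\tilde\sigma_i)\ge0$,

$$(o_i-\tilde o_i)\big(\sigma_if_i(o)-\tilde\sigma_if_i(\tilde o)\big)\ge-|o_i-\tilde o_i|\,|f_i(o)-f_i(\tilde o)|.$$

The functions $f_i$ and all remaining terms of (1) are Lipschitz. Hence $\frac d{dt}\|z-\tilde z\|^2\ge-2C\|z-\tilde z\|^2$ for some $C$, and

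$$\|z(0)-\tilde z(0)\|\le\exp(Cm)\,\|z(m)-\tilde z(m)\|,\qquad m\in\mathbb N.$$

Thus $z(m)\mapsto z(0)$ is a well-defined Lipschitz map. The set in question lies in a countable union of Lipschitz images of subsets of $\Omega_\infty$. ∎

## IV. Almost Global Disease Eradication

We first show that antagonism eventually leaves opinions above those of a linear comparison system.

**Lemma 3 (Comparison opinions).** Under (4) and (5), every surviving solution has a time $t_0$ after which $s/2<\|x\|_\infty\le0.5$. If

$$\dot\zeta=x-(I+L)\zeta,\qquad\zeta(t_0)=0,$$

then $0\le\zeta\le\min\{\eta,\,0.5\,\mathbf 1\}$ for $t\ge t_0$.

*Proof.* Let $m=\|x\|_\infty$. At a maximizing index $\Delta_i\le0$, so

$$\dot m\le m\big(2\kappa-\beta(m-s)^2\big).$$

The bracket is at most $-\beta\rho_0^2/2$ when $m\le s/2$ or $m\ge0.5$. This proves the first claim.

For $t\ge t_0$, equation (1b) gives

$$\tfrac d{dt}|o|\le0.5\,\mathbf 1-x-(I+L)|o|.$$

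This also holds on $\{o_i=0\}$, where the $i$th derivative vanishes almost everywhere and the right side is nonnegative. The vector $0.5\,\mathbf 1-\zeta$ satisfies the same relation with equality and dominates $|o|$ at $t_0$. Hence $\zeta\le0.5\,\mathbf 1-|o|$, which gives the upper bound. The averaging property gives $\zeta\ge0$. ∎

### A. General Reciprocal Networks

Define

$$U=\langle x(x-s)^2\rangle,\qquad \mathcal E(x)=\frac1{2n}\sum_{i,j}W_{ij}(x_i-x_j)^2.$$

The Poincaré inequality bounds $\nu\operatorname{Var}x$ by $\mathcal E$. Adding the two-well term $U$ improves $\nu$ to $h$. The idea is the known relation between two-well energies and graph cuts [10].

**Lemma 4 (Variance bound).** For $x\in[0,1]^n$, we have $h\operatorname{Var}x\le4\mathcal E(x)+20U/s$.

*Proof.* Let $S=\{i:x_i>s/2\}$ and $\hat x=s\mathbf 1_S$. Both for $i\in S$ and for $i\notin S$, we have $x_i(x_i-s)^2\ge\frac s2(x_i-\hat x_i)^2$. Thus $\langle(x-\hat x)^2\rangle\le2U/s$. The definition of $h$ gives $h\operatorname{Var}\hat x\le\mathcal E(\hat x)$. Using $h\le1$ and $\mathcal E(v)\le2\langle v^2\rangle$, we obtain

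$$h\operatorname{Var}x\le2\mathcal E(\hat x)+4U/s\le4\mathcal E(x)+20U/s.\qquad∎$$

Let $\phi(\xi)=-\xi-2\ln(1-\xi)$, so that $\phi'(\xi)=(1+\xi)/(1-\xi)$, and let $\chi(\xi)=\xi\phi'(\xi)$. On $[0,0.5]$ we have $1\le\phi'\le3$ and $0\le\chi'\le7$. With $\zeta$ from Lemma 3, put

$$e=\langle x-\zeta\rangle,\qquad R=\langle x(\eta-\zeta)\rangle\ge0,\qquad Y=\operatorname{Var}x+\operatorname{Var}\zeta+e^2,$$

$$V=\langle\phi(x)\rangle-\kappa\int_0^{\langle\zeta\rangle}\chi(\xi)\,d\xi+13\kappa\,(\operatorname{Var}\zeta+e^2).$$

**Lemma 5 (Lyapunov inequality).** There are constants $c_0\in(0,\kappa_0]$ and $c_1,C_1>0$, depending only on $s$ and $\beta$, with the following property. If (4) and (5) hold and $\kappa\le c_0h$, then for every opinion graph and every surviving solution,

$$\dot V\le-c_1(U+\kappa R+\kappa Y)+C_1\delta,\qquad t\ge t_0.$$

*Proof.* Reciprocity gives $\langle Px\rangle=\langle x\rangle$ and $\langle Q(x)\rangle=\langle x\,Tx\rangle$. Together with the arithmetic–geometric mean inequality, it also gives $\langle xQ(x)\rangle\le\langle x^3\rangle$. Since $\alpha\le\beta$,

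$$\langle(1+x)\Delta\rangle\le-\alpha\langle x\,(I-P)x\rangle-\beta\langle x\,(I-T)x\rangle\le-2\alpha\mathcal E.$$

Multiplying (4) by $\phi'(x)$ and averaging therefore yields

$$\tfrac d{dt}\langle\phi(x)\rangle\le-\beta U-2\alpha\mathcal E-\kappa R+\kappa\langle\chi(x)(x-\zeta)\rangle+3\delta.\tag{7}$$

Write $\bar\zeta=\langle\zeta\rangle$. Its derivative is $e$, and $\langle(x-\bar\zeta)^2\rangle=\operatorname{Var}x+e^2$. Hence

$$\langle\chi(x)(x-\zeta)\rangle-\chi(\bar\zeta)e\le7\big\langle|x-\bar\zeta|\,(|x-\bar\zeta|+|\zeta-\bar\zeta|)\big\rangle\le11Y.\tag{8}$$

Since $L\succeq0$ and $\dot e=\langle\dot x\rangle-e$,

$$\tfrac d{dt}(\operatorname{Var}\zeta+e^2)\le\operatorname{Var}x-\operatorname{Var}\zeta+\langle\dot x\rangle^2-e^2=2\operatorname{Var}x-Y+\langle\dot x\rangle^2.\tag{9}$$

For $x\le0.5\,\mathbf 1$ we have $|\Delta_i|\le2\beta\sum_jW_{ij}|x_j-x_i|$. By (4) and the Cauchy–Schwarz inequality,

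$$|\langle\dot x\rangle|\le\beta U+\kappa R+\kappa\sqrt{3Y}+2\beta\sqrt{2\mathcal E}+\delta.$$

Since $U,\kappa R,\delta\le1$, it follows that $\langle\dot x\rangle^2\le C(U+\mathcal E+\kappa R+\kappa^2Y+\delta)$, with $C$ depending only on $\beta$. Combining this with (7)–(9) gives

$$\begin{aligned}\dot V\le{}&-\beta U-2\alpha\mathcal E-\kappa R-2\kappa Y+26\kappa\operatorname{Var}x\\&+13C\kappa\,(U+\mathcal E+\kappa R+\kappa^2Y+\delta)+3\delta.\end{aligned}$$

By Lemma 4, $\kappa\operatorname{Var}x\le c_0(4\mathcal E+20U/s)$. Also $\kappa\le c_0$ and $\alpha\ge\beta(0.5-s)$. For small $c_0$, the positive terms not involving $\delta$ are thus at most half of the negative terms in magnitude. ∎

We now state the main result. Let $n_+$ be the number of positive eigenvalues of

$$H_0=\kappa s(I-G)-(1-s)\big[\alpha(I-P)+2\beta s(I-T)\big].$$

**Theorem 1 (Almost global eradication).** Let Assumption 1 hold, and suppose that $0<\kappa\le c_0h$ and $n_+\ge1$. Consider the system with rates (3) at $\theta=1$. Every admissible system (1) whose rates and weights are sufficiently close to those of this system satisfies

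$$\dim_H\Sigma\le2n-n_+.$$

In particular, the rates (3) give phantom bistability for all $\theta<1$ sufficiently close to $1$.

*Proof.* We construct a cube to which Lemma 2 applies, and then show that every surviving solution ends up in it.

*Step 1: The cube.* At $\theta=1$, the Jacobian $J$ at $z^*=(s\mathbf 1,s\mathbf 1)$ has the form (6) with $p=q=\kappa s$ and $H=H_0$. By Lemma 1(ii), for small $\lambda>0$ the matrix $J-\frac\lambda2I$ has no eigenvalue on the imaginary axis and at least $n_+$ in the right half-plane. The inertia theorem [11] then gives a nonsingular symmetric $\Xi$, with at least $n_+$ positive eigenvalues, such that

$$\Xi J+J^\top\Xi\succ\lambda\Xi.$$

Choose $\rho\in(0,\rho_0)$ so that this inequality holds for the Jacobians of all nearby systems throughout $\Omega=\{\|z-z^*\|_\infty\le\rho\}$. The vector field is smooth on the convex set $\Omega$, so Lemma 2 applies with $\Theta(z)=z^\top\Xi z$.

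*Step 2: Recurrence.* By Lemma 3, the extended state $Z=(x,\eta,\zeta)$ of a surviving solution eventually lies in the compact set

$$\mathcal K=\{Z\in[0,1]^{3n}: s/2\le\|x\|_\infty\le0.5,\ \zeta\le\min\{\eta,0.5\,\mathbf 1\}\}.$$

On $\mathcal K$, the function $U+\kappa R+\kappa Y$ vanishes only at $Z^*=(s\mathbf 1,s\mathbf 1,s\mathbf 1)$. Indeed, $Y=0$ forces $x=\zeta=\xi\mathbf 1$, then $U=0$ forces $\xi=s$, and $R=0$ forces $\eta=\zeta$.

Let $M$ bound $\|\dot x\|_\infty$ for all nearby systems, and put

$$v_0=\frac{c_1}2\cdot\frac{s\rho^2}{8n}\cdot\frac\rho{2M}.$$

Choose a closed cube $\mathcal N$ about $Z^*$, of radius less than $\rho/2$, on which $V$ varies by less than $v_0$. By Lemma 5 and compactness, if $\delta$ is small, then

$$\dot V\le-\tfrac{c_1}2(U+\kappa R+\kappa Y)\quad\text{on }\mathcal K\setminus\mathcal N,$$

and the right side is bounded away from zero. Since $V$ is bounded on $\mathcal K$, the solution visits $\mathcal N$ at arbitrarily large times.

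*Step 3: Trapping.* Suppose that $\|x-s\mathbf 1\|_\infty$ reaches $\rho$ after a visit to $\mathcal N$. This happens during an excursion that starts and ends in $\mathcal N$. The excursion spends time at least $\rho/(2M)$ in the region $\rho/2\le\|x-s\mathbf 1\|_\infty\le\rho$, where $U\ge s\rho^2/(8n)$. Hence $V$ falls by at least $v_0$ during the excursion, contradicting the choice of $\mathcal N$.

Thus $\|x-s\mathbf 1\|_\infty<\rho$ after the first visit. Since $s+\rho<0.5$, the averaging property keeps $\eta$ within $\rho$ of $s\mathbf 1$ from then on. The solution stays in $\Omega$, and Lemma 2 completes the proof. ∎

**Corollary 1 (The feedback window).** Let Assumption 1 hold with the rates (3).

(i) If $\lambda_2(L)\ge1$ and
$$\frac{4\beta}s\,\nu<\kappa\le c_0h,$$
then phantom bistability occurs for all $\theta<1$ sufficiently close to $1$.

(ii) If $\kappa\le\beta s(1-2s)\,\nu$, then $E_+$ is locally exponentially stable for every $\theta\in(0,1)$ and every opinion graph.

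*Proof.* (i) Since $\alpha\le\beta$ and $2s<1$,

$$H_0\succeq\kappa s(I-G)-2\beta(I-W).\tag{10}$$

On $\mathbf 1^\perp$ we have $I-G\succeq\frac12I$. Hence $n_+\ge1$, and Theorem 1 applies.

(ii) We have $K\succeq\beta\min\{0.5-s,\,2s\}(I-W)$. Thus $p<\kappa/2<\lambda_2(K)$, and Proposition 1 applies. ∎

The window is nonempty whenever $\nu/h$ is below a constant that does not depend on $n$. Proposition 3(iii) below shows that its upper end is also of the right order in general.

### B. Weakly Coupled Communities

Theorem 1 requires $\theta$ near $1$. We can treat every $\theta\in(0,1)$ when the share of contacts between communities is proportional to $\kappa$. Fix an opinion graph, a number $\omega>0$, and a pair $(P^0,\tau^0)$ as in Assumption 1, with associated $Q^0$ and $T^0$. Let $\iota_{iii}=1$, with all other $\iota_{ijk}=0$, and set

$$P=(1-\kappa\omega)I+\kappa\omega P^0,\qquad\tau=(1-\kappa\omega)\iota+\kappa\omega\tau^0.\tag{11}$$

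With $\alpha_0=\beta(1-2s)$, equation (4) becomes, uniformly in $\theta$,

$$\dot x=-\beta x(x-s)^2+\kappa F(x,\eta)+O(\kappa^2),\tag{12}$$

$$F(x,\eta)=x(x-\eta)+\omega(1-x)\big[\alpha_0(P^0x-x)+\beta(Q^0(x)-x^2)\big].$$

Define

$$\Lambda=\frac{\omega(1-s)}s\big[\alpha_0(I-P^0)+2\beta s(I-T^0)\big],$$

$$\theta^*=\lambda_{\min}(G+\Lambda)\in(0,1],\qquad f^*=\max_{\emptyset\ne S\subsetneq[n]}\ \min_{i\in S}F_i(s\mathbf 1_S,\,sG\mathbf 1_S).$$

The sign of $f^*$ tests whether a proper subset of communities can keep the infection after the others lose it. This is a form of propagation failure [12]. We call the network *vertex-transitive* if a transitive group of permutations of $[n]$ preserves $P^0$, $T^0$ and $L$.

**Theorem 2 (Classification under weak coupling).** Consider the network (11) with the rates (3). Each statement below holds for all sufficiently small $\kappa$, where the threshold may depend on $\theta$ in (ii) and (iii).

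(i) If $f^*>0$, then $\Sigma$ has nonempty interior for every $\theta\in(0,1]$.

(ii) If $0<\theta<\theta^*$, then $E_+$ is locally exponentially stable.

(iii) If $f^*<0$, $\theta^*<\theta<1$, and the network is vertex-transitive, then $\dim_H\Sigma\le2n-1$, so phantom bistability occurs.

*Proof.* (i) Let $S$ attain $f^*$, and consider the box

$$0\le x-s\mathbf 1_S\le\rho\mathbf 1,\qquad0\le\eta-sG\mathbf 1_S\le\rho\mathbf 1.$$

Choose $\rho<\rho_0$ so that $F_i\ge f^*/2$ on the box for all $i\in S$. In the box, $\eta-sG\mathbf 1_S$ obeys (2) with input $x-s\mathbf 1_S$, so averaging preserves its bounds. For small $\kappa$, equation (12) gives $\dot x_i<0$ on the upper face of each $x_i$, and $\dot x_i>0$ on the faces $x_i=s$ with $i\in S$. The box is therefore positively invariant and contained in $\Sigma$.

(ii) As $\kappa\to0$, we have $H/(\kappa s)\to\theta I-G-\Lambda\prec0$. Proposition 1 applies.

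(iii) Consider a surviving solution. Constants $C$ below depend neither on the solution nor on $\kappa$, $\rho$ or $\varrho$.

*Step 1: No community loses the infection.* Fix a small $\rho<\rho_0$. For small $\kappa$, equation (12) makes $\dot x_i$ negative and bounded away from zero when $x_i\in[\rho,s-\rho]\cup[s+\rho,1]$. Hence there is a set $S$ such that eventually $\|x-s\mathbf 1_S\|_\infty\le\rho$. By Lemma 3, $S$ is nonempty. By the same lemma and averaging, eventually $\eta\ge\zeta\ge sG\mathbf 1_S-2\rho\mathbf 1$.

The function $F_i$ is nonincreasing in $\eta$. If $S\ne[n]$, some $i\in S$ would therefore satisfy

$$\dot x_i\le\kappa(f^*+C\rho+C\kappa)<0$$

for all large times, which is impossible. Thus $S=[n]$.

*Step 2: The solution approaches within $O(\kappa)$ of $(s\mathbf 1,s\mathbf 1)$.* At any large time when some $\eta_j\ge0.5$, equation (12) gives

$$\sum_i\dot x_i\le\kappa\big(-s(0.5-s)+C\rho+C\kappa\big)<0.$$

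This cannot hold forever, so at some large time all $\eta_j<0.5$. By averaging this persists, and (2) holds from then on.

Let $m=\limsup\|x-s\mathbf 1\|_\infty$. Then $\limsup\|\eta-s\mathbf 1\|_\infty\le m$. Since $F(s\mathbf 1,s\mathbf 1)=0$, eventually

$$\dot x_i\le-\tfrac{\beta s}2(x_i-s)^2+C\kappa(m+\kappa).$$

Thus $x_i$ decreases at a rate bounded away from zero whenever $|x_i-s|\ge m_1$, where $m_1^2=4C\kappa(m+\kappa)/(\beta s)$. It eventually stays at or below $s+m_1$. It cannot fall below $s-m_1$, since it would then leave $[s-\rho,s+\rho]$. Hence $m\le m_1$, which gives $m=O(\kappa)$.

*Step 3: A gradient limit.* Put

$$y=\frac\beta\kappa(x-s\mathbf 1),\qquad u=\frac\beta\kappa(\eta-Gx),\qquad\mu=\frac{(1-\theta)^2}4,$$

and let a prime denote differentiation with respect to $\kappa st$. Equations (4) and (2) become

$$y'=\nabla\Psi(y)-u+\kappa\,\mathcal R(y,u,\kappa),\qquad u'=-\frac1{\kappa s}(I+L)u-Gy',\tag{13}$$

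where $\mathcal R$ is a polynomial and

$$\Psi(y)=\sum_i\Big(\mu y_i-\frac{y_i^3}3\Big)+\frac12y^\top(I-G-\Lambda)y.$$

By Step 2, the vectors $y$, $u$ and hence $y'$ are eventually $O(1)$. The second equation in (13) then makes $u$ eventually $O(\kappa)$. Thus eventually $y'=\nabla\Psi(y)+O(\kappa)$.

On the critical set of $\Psi$, each $y_i^2$ equals an affine function of $y$. Every polynomial therefore agrees there with a multilinear one. Polynomials interpolate arbitrary data on finite sets, so $\Psi$ has at most $2^n$ critical points.

*Step 4: Every critical point is unstable.* Let $y^*$ be critical. Averaging the equations $\nabla\Psi(y^*)=0$ gives $\langle(y^*)^2\rangle=\mu$, so $2\langle y^*\rangle\le1-\theta$. The Hessian at $y^*$ is

$$\mathcal H=I-G-\Lambda-2\operatorname{diag}(y^*).$$

Let $\Pi$ be the orthogonal projection onto the $\theta^*$-eigenspace of $G+\Lambda$. By vertex-transitivity, $\Pi$ has constant diagonal. Therefore

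$$\operatorname{tr}(\Pi\mathcal H)=(1-\theta^*-2\langle y^*\rangle)\operatorname{tr}\Pi\ge(\theta-\theta^*)\operatorname{tr}\Pi>0.$$

So $\mathcal H$ has a positive eigenvalue. Let $\lambda$ be the smallest positive one.

Let $(\hat y,\hat u)$ be the difference of two solutions in $\Omega=\{\|y-y^*\|\le\varrho,\ \|u\|\le1\}$, where (13) holds for small $\kappa$. Split $\hat y=\hat y_++\hat y_-$ along the positive and nonpositive eigenspaces of $\mathcal H$, and set $\Theta=\|\hat y_+\|^2-\|\hat y_-\|^2-\|\hat u\|^2$. By (13),

$$\|\hat y'-\mathcal H\hat y\|\le C(\varrho+\kappa)\|\hat y\|+C\|\hat u\|,$$

and consequently

$$\Theta'-\lambda\Theta\ge\big(\lambda-C(\varrho+\kappa)\big)\|\hat y\|^2-C\|\hat y\|\,\|\hat u\|+\Big(\frac2{\kappa s}-C\Big)\|\hat u\|^2.$$

This is nonnegative for small $\varrho$ and $\kappa$, so Lemma 2 applies to $\Omega$. Fix one $\varrho$ that works at all critical points and makes their $\varrho$-balls disjoint.

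*Step 5: The solution settles near one critical point.* Work in a fixed ball containing the eventual range of $y$ and all the $\varrho$-balls. Let $g_0>0$ bound $\|\nabla\Psi\|$ from below outside the $\varrho/2$-balls. About each critical point choose an *inner ball*, of radius less than $\varrho/2$, on which $\Psi$ varies by less than $g_0\varrho/12$.

For small $\kappa$, eventually $\|y'-\nabla\Psi\|\le\frac12\|\nabla\Psi\|$ outside the inner balls. There,

$$\Psi(y)'\ge\tfrac12\|\nabla\Psi\|^2\ge\tfrac13\|\nabla\Psi\|\,\|y'\|.$$

Hence $y$ visits inner balls at arbitrarily large times. If it leaves an inner ball and then the concentric $\varrho$-ball, $\Psi$ gains at least $g_0\varrho/6$ before the next visit. That visit is therefore to a critical point with a strictly larger critical value. This can happen only finitely often, so the solution eventually stays in one of the sets $\Omega$. Lemma 2 gives $\dim_H\Sigma\le2n-1$. ∎

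## V. Examples

Throughout this section, $s\in(0,0.5)$ and $\beta>0$ remain arbitrary. We begin with unweighted complexes, where $A$ is the adjacency matrix and $b_{ijk}=1$ exactly when $i,j,k$ form a triangle.

**Proposition 2 (Unweighted simplicial complexes).** There is $c>0$ such that, for all large $N$, each network below has rates (3) giving phantom bistability. These rates satisfy $p\to0$ and $s_+\to s$ as $N\to\infty$.

(i) The triangulated torus $\mathbb Z_N^2$, with steps $\pm(1,0),\pm(0,1),\pm(1,1)$ and the complete unit-weight opinion graph. Here $\dim_H\Sigma\le2n-c\sqrt n$.

(ii) The ring $\mathbb Z_n$ with $n=N^3$, in which vertices at distance at most $N^2$ are adjacent, with $\bar A_u=A$. Here $\dim_H\Sigma\le2n-cn^{1/6}$.

*Proof.* For $0<|S|\le n/2$, let $|\partial S|$ count the edges leaving $S$, and put $D(v)=|S\,\triangle\,(S+v)|$. The function $D$ is subadditive. Its average over the group is $2|S|(1-|S|/n)\ge|S|$, and its sum over the steps of the graph is $2|\partial S|$.

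(i) Every element is a sum of at most $N$ steps, so $|S|\le2N|\partial S|$. Since $W=A/6$, we get $h\ge1/(12N)$. Take $\kappa=c_0/(12N)$. On the Fourier mode with index $l\ne0$, the eigenvalue of $I-W$ is at most $4\pi^2\|l\|^2/N^2$, and that of $I-G$ is at least $\frac12$. By (10), $n_+\ge cN$.

(ii) Put $m=N^2$. Every step $v$ can be written as $v_1+v_2$ with $|v_1|,|v_2|\le m$ in at least $m$ ways. Summing over these gives $D(v)\le4|\partial S|/m$. Every element is a sum of at most $N$ steps, so $|S|\le4N|\partial S|/m$. Since $W\ge A/(4m)$ entrywise, $h\ge1/(16N)$.

Take $\kappa=c_0/(16N)$. On the mode with index $1\le l\le N/2$, the eigenvalue of $I-W$ is at most $2\pi^2l^2/N^2$. The eigenvalue of $L$ is

$$2\sum_{v=1}^m\Big(1-\cos\frac{2\pi lv}n\Big)\ge\frac{16l^2m^3}{3n^2}>1.$$

By (10), $n_+\ge c\sqrt N$.

In both cases Theorem 1 applies for $\theta$ close to $1$. The limits follow from $\kappa\to0$. ∎

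Next, in (11), let $P^0$ be half the adjacency matrix of the $n$-cycle and let $\tau^0=\iota$. Then $\Lambda$ is $\ell$ times the Laplacian of the cycle, where $\ell=\omega(1-s)\alpha_0/(2s)$.

**Proposition 3 (Weakly coupled cycles).** Each statement holds for all sufficiently small $\kappa$, once the other parameters are fixed.

(i) For every $\theta\in(0,1)$, phantom bistability occurs with $\ell=1$, the complete unit-weight opinion graph, and any sufficiently large $n$.

(ii) If $n=5$, the opinion graph is the same cycle with unit weights, and $\ell=3/8$, then phantom bistability occurs for each $\theta\in[0.94,1)$.

(iii) On the graphs of (ii), there is $\ell>0$ for which $\lambda_2(L)\ge1$, $4\beta\nu/s<\kappa$, and $\kappa/h$ is a constant, yet $\Sigma$ has nonempty interior for every $\theta\in(0,1]$.

*Proof.* If $i\in S$ has $n_i$ cycle neighbors outside $S$, then

$$F_i(s\mathbf 1_S,sG\mathbf 1_S)=s^2\Big(\sum_{j\notin S}G_{ij}-\ell n_i\Big).$$

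Every nonempty proper $S$ contains some $i$ with $n_i\ge1$.

(i) The sum is less than $1$, so $f^*<0$. Also $\theta^*\le\frac1{n+1}+4\sin^2(\pi/n)$, which tends to $0$. Theorem 2(iii) applies.

(ii) The entries of $G$ at distances $0,1,2$ are $\frac5{11},\frac2{11},\frac1{11}$. For $n_i\ge1$ the sum is at most $(2n_i+2)/11<3n_i/8$, so $f^*<0$. With $\lambda=\lambda_2(L)=(5-\sqrt5)/2$,

$$\theta^*\le\frac1{1+\lambda}+\frac{3\lambda}8<0.94.$$

Theorem 2(iii) applies again.

(iii) Both $\nu/\kappa$ and $h/\kappa$ are positive constants proportional to $\ell$. Choose $\ell\le1/4$ with $4\beta\nu/s<\kappa$. A singleton $S$ gives $f^*\ge s^2(6/11-2\ell)>0$, so Theorem 2(i) applies. ∎

Part (i) realizes every ratio $p/q\in(0,1)$. Synchronous bistability forces $p<q$, and Proposition 1 excludes $p\le0$. This is therefore the exact range of $p/q$ for phantom bistability on reciprocal homogeneous networks with $s_+\ne0.5$. Part (iii) shows that $c_0$ in Corollary 1 cannot be replaced by an arbitrarily large constant.

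## VI. Conclusion

We showed that the hypotheses of [4, Theorem 2] do not imply survival from a set of positive measure, even on an unweighted simplicial complex whose contact and opinion graphs coincide. On reciprocal homogeneous networks with $s_+\ne0.5$, either $p\le0$ or $s_+>0.5$ restores bistability in the full state space, and neither constant can be relaxed. For the rates (3) near the fold and a well-connected opinion graph, phantom bistability occurs throughout a range of gains set by the spectral gap and the Cheeger constant.

The constructions use weak feedback. Within the family (3), they occupy an interval of $\gamma^{\min}$ of length at most $\kappa^2/(4\beta)$, and the smallness thresholds in Theorems 1 and 2 are not explicit. Strong feedback, directed contacts, and the boundary cases $f^*=0$ and $\theta=\theta^*$ are not treated here.
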